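\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Resilience in Collaborative Optimization:\\ The Optimal Trade-off Below $2t$-Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report studies collaborative optimization by $n$ agents, up to $t$ of which are Byzantine faulty. Each agent holds a convex cost function on $\R^d$, and the task is to find an exact minimum of the total cost of the non-faulty agents. Gupta and Vaidya identified $2t$-redundancy as the threshold for solving this task. We extend their threshold to a trade-off that covers every level of redundancy $k\ge t$. Under $k$-redundancy, a server can compute a list of at most $\binom{k+d}{d}/\binom{k-t+d}{d}$ points that contains an exact minimum. The bound does not depend on $n$, and requires neither differentiability nor a non-faulty majority.

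We also prove lower bounds. For all $n>2t$, the optimal list size is $\bigl(\Theta(\frac{k+d}{k-t+d})\bigr)^d$, with absolute constants. We find its exact value when $d=1$, when $d\ge n-1$, and, given enough agents, when $k=t$ or $k$ is just below $2t$. The same bounds hold for the reciprocal of the best success probability of a randomized algorithm that outputs one point. For non-convex costs, we show that the optimal list size equals the size of a largest constant-weight code, which grows with $n$ as soon as $k<2t$.
\end{abstract}

\section{Introduction}

In collaborative optimization, each agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $f_i:\R^d\to\R$, and the agents seek a point at which their total cost is smallest. Distributed sensing is a typical example. There, $f_i(x)$ measures how badly a state $x$ fits the observations of sensor $i$.

Some agents may be Byzantine faulty, and may misreport their costs. Following Su and Vaidya~\cite{SV}, the goal is then to find a point in
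\begin{equation}\label{eq:goal}
\argmin_{x\in\R^d}\ \sum_{i\in S}f_i(x),
\end{equation}
where $S$ is the unknown set of non-faulty agents. The main theorem of Gupta and Vaidya~\cite[Theorem~1]{GV} states that, for convex differentiable costs and $n>2t$, this is possible despite $t$ faults if and only if the costs are $2t$-redundant. It leaves open how much is lost when there is less redundancy. We quantify this loss.

\subsection{System architecture}

We use the server-based architecture of~\cite{GV}. A trusted server communicates with all $n$ agents and produces the output. At most $t$ agents are faulty, and they may collude and behave arbitrarily. As in~\cite{GV}, the server may ask for complete descriptions of the cost functions, and its computation is not restricted. Our lower bounds hold for every form of interaction. We do not assume $n>2t$ except where this is stated.

\subsection{Resilience in collaborative optimization}

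Every agent $i$ has a \emph{true} cost function $f_i$, and a non-faulty agent acts according to it. Unless we say otherwise, the true cost functions are convex. The next definition is Definition~2 of~\cite{GV}, with the general parameter $k$ suggested in a footnote there.

\begin{definition}[$k$-redundancy]
Let $0\le k<n$. The agents satisfy \emph{$k$-redundancy} if $\bigcap_{i\in T}\argmin f_i$ is the same non-empty set for all sets $T$ of $n-k$ agents.
\end{definition}

\begin{definition}[$(t,\ell)$-list resilience]
A deterministic algorithm is \emph{$(t,\ell)$-list resilient} if, in every execution with at most $t$ faulty agents, it outputs at most $\ell$ points, one of which belongs to the set~\eqref{eq:goal}.
\end{definition}

The case $\ell=1$ is the $t$-resilience of~\cite{GV}. The necessity proof in~\cite{GV} compares executions with different true costs, so it concerns algorithms that must work on a class of instances. We make the class explicit: an algorithm knows $n,t,k,d$, and must work for all $k$-redundant costs. Two quantities measure what is achievable.
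\begin{itemize}
\item $L=L(n,t,k,d)$ is the least $\ell$ for which a $(t,\ell)$-list resilient algorithm exists.
\item $p=p(n,t,k,d)$ is the supremum, over randomized algorithms that output a single point, of the worst-case probability that this point belongs to~\eqref{eq:goal}.
\end{itemize}
Choosing a uniformly random member of a list shows that $1/p\le L$. We prove upper bounds for $L$ and lower bounds for $1/p$, so every bound applies to both.

In these terms, the threshold of~\cite{GV} says that $L=1$ exactly when $k\ge2t$. Theorem~\ref{thm:main} contains this statement. It also determines $L^{1/d}$ up to an absolute constant factor for all $k\ge t$, all $d$ and all $n>2t$. Here are three of its consequences.
\begin{itemize}
\item If $k\ge(1+\delta)t$ with $\delta>0$, then fewer than $(1+1/\delta)^d$ points suffice, however large $n$ and $t$ are.
\item On the line, $\ell$ points suffice if and only if $k+1>(1+1/\ell)t$.
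\item In the plane, for $t\ge4$ and $n\ge4t$, three points suffice if and only if $k+1>5t/3$.
\end{itemize}

Throughout Sections~\ref{sec:convex} and~\ref{sec:nonconvex}, we assume $d\ge1$ and $1\le t\le k<n$, and we write
\[
r=k-t+1 .
\]
We use $A(n,2r,t)$ for the largest size of a family of $t$-subsets of $[n]$ in which $|V\setminus V'|\ge r$ for all distinct members $V,V'$. This is the largest size of a binary code of length $n$, constant weight $t$ and minimum distance at least $2r$.

\subsection{Prior Work}

Later extensions of the characterization in~\cite{GV,GVpodc} keep the redundancy level $2t$. Liu, Gupta and Vaidya, 2021~\cite{LGV} relax equality of the sets of minima to a Hausdorff distance of at most $\epsilon$, and obtain an output with error at most $2\epsilon$. Liu and Vaidya, 2024~\cite{LV} treat the exact problem as one of set intersection, and find the communication graphs on which $2t$-redundancy suffices. We also work with intersections of sets of minima, but we lower the level of redundancy.

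Tan, Ong, Tabuada and Ames, 2024~\cite{TOTA} go below the threshold in the special case of linear state estimation. Under the analogue of $t$-redundancy, they show that there are finitely many plausible states, with at most one for each of the $\binom nt$ choices of faulty sensors. Our bound at this level is $\binom{t+d}{d}$. It holds for all convex costs, and it decreases as the redundancy grows.

Answering with a list is an idea of Elias, 1957~\cite{Elias}. Charikar, Steinhardt and Valiant, 2017~\cite{CSV} use it for learning from untrusted data, and Liu et al., 2024~\cite{LiD} use it for federated learning. Their guarantees are approximate and rest on statistical assumptions. The sources of our proof techniques are discussed in Section~\ref{sub:prior}.

\medskip
\noindent{\bf Outline of the report:} Section~\ref{sec:convex} proves the main theorem. Section~\ref{sec:nonconvex} treats non-convex costs. Section~\ref{sec:noisy} gives a guarantee that does not need exact redundancy. Section~\ref{sec:sum} summarizes the results.

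\section{The Case of Convex Cost Functions}\label{sec:convex}

Three lemmas precede the main theorem. The first restates redundancy. For $k=2t$ it can be found in~\cite{GV,LV}.

\begin{lemma}\label{lem:red}
Let $f_1,\dots,f_n$ be arbitrary functions, and let $X^*=\bigcap_{i=1}^n\argmin f_i$. Then $k$-redundancy holds if and only if $X^*\ne\emptyset$ and every $z\notin X^*$ fails to minimize at least $k+1$ of the $f_i$. In that case, $\argmin\sum_{i\in T}f_i=\bigcap_{i\in T}\argmin f_i=X^*$ whenever $|T|\ge n-k$.
\end{lemma}

\begin{proof}
The set $X^*$ is the intersection of the sets $\bigcap_{i\in T}\argmin f_i$ with $|T|=n-k$. So $k$-redundancy says that $X^*$ is non-empty and equals each of these sets. This is the stated condition. Further, $\sum_{i\in T}f_i(x)\ge\sum_{i\in T}\min f_i$, with equality exactly at the common minima, and common minima exist.
\end{proof}

The second lemma gives all our lower bounds.

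\begin{lemma}\label{lem:lower}
Let $1\le d_0\le d$, let $h_1,\dots,h_N:\R^{d_0}\to[0,\infty)$ be convex, and let $Y\subset\R^{d_0}$ be finite and non-empty. Let $w$ satisfy $N\le t+w\le n$. Suppose that each $y\in Y$ has a set $S_y\subseteq[N]$ of size $w$ such that
\begin{enumerate}
\item $h_i(y)=0$ for all $i\in S_y$, and
\item for every $z\ne y$, we have $h_i(z)>0$ for at least $r$ indices $i\in S_y$.
\end{enumerate}
Then $1/p\ge|Y|$. If the $h_i$ are not convex, the same conclusion holds for the class of arbitrary cost functions.
\end{lemma}

\begin{proof}
If $d_0<d$, add the squared norm of the last $d-d_0$ coordinates to every $h_i$, and pad the points of $Y$ with zeros. Both conditions still hold, because $w\ge r$. So assume $d_0=d$. Put $h_i\equiv0$ for $N<i\le n$.

For $y\in Y$, define an execution $E_y$ as follows. The non-faulty agents are those in $S_y$, together with $n-t-w$ of the $n-N$ agents $i>N$. A non-faulty agent $i$ has true cost $h_i$. Each of the other $t$ agents $i$ has true cost $\|x-y\|^2$, but behaves as a non-faulty agent with cost $h_i$ would.

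The point $y$ minimizes every true cost. Any other point fails to minimize at least $r+t=k+1$ of them. By Lemma~\ref{lem:red}, $k$-redundancy holds and $y$ is the only correct output in $E_y$. The output of the server has the same distribution in all the executions $E_y$. Hence some $y\in Y$ is output with probability at most $1/|Y|$.
\end{proof}

The third lemma supplies a sparse matrix whose kernel contains no sparse non-zero vector.

\begin{lemma}\label{lem:matrix}
For every $d\ge1$ there is a $d\times2d$ matrix $H$ of rank $d$, with non-negative integer entries of total sum at most $17d$, such that every non-zero $v\in\R^{2d}$ with $Hv=0$ has more than $d/100$ non-zero coordinates.
\end{lemma}

Its proof is in Appendix~\ref{app:matrix}. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that the true cost functions are convex and $1\le t\le k<n$. Let
\[
r=k-t+1,\qquad \rho=\frac{k+d}{k-t+d},\qquad \gamma=\left\lfloor\frac{(d+1)^2}{4}\right\rfloor .
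\]
\begin{enumerate}
\item[(a)] If $k\ge2t$ then $L=1$. If $k<2t$ then $p\le1/2$.
\item[(b)] For every $n$,
\begin{equation}\label{eq:main}
L\ \le\ \binom{k+d}{d}\Big/\binom{k-t+d}{d}.
\end{equation}
If $k\le2t$, then also $L\le\sum_{j=0}^{2t-k}d^{\,j}$.
\item[(c)] If $n>2t$, then $(\rho/3500)^d\le1/p\le L\le(e\rho)^d$.
\item[(d)] We have the exact values
\[
L=\frac1p=
\begin{cases}
\lfloor(k+1)/r\rfloor&\text{if } d=1,\\[2pt]
\binom{t+d}{d}&\text{if } k=t\text{ and } n\ge t+d,\\[2pt]
A(n,2r,t)&\text{if } d\ge n-1.
\end{cases}
\]
\item[(e)] Let $k<2t$ and $n\ge(d+2)t$. If $r>\gamma(t-r)$, then $L=1/p=d+1$. If $r\le\gamma(t-r)$, $d$ is even and $t\ge d+2$, then $1/p\ge d+2$.
\end{enumerate}
All the statements remain true if the costs are also required to be differentiable.
\end{theorem}

\begin{proof}
{\bf Upper bounds:} Section~\ref{sub:algo} presents one algorithm that attains the upper bounds in (a), (b) and (e). For $1\le j\le d$ we have $k-t+j\ge\frac jd(k-t+d)$. Hence the right side of~\eqref{eq:main} is
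\[
\prod_{j=1}^d\frac{k+j}{k-t+j}\le\rho^d\,\frac{d^d}{d!}\le(e\rho)^d,
\]
which gives the upper bound in (c). The first two upper bounds in (d) are special cases of~\eqref{eq:main}. The third holds without convexity, and is proved in Section~\ref{sec:nonconvex}.

\medskip
\noindent{\bf Lower bounds:} We apply Lemma~\ref{lem:lower} to four constructions. Each function below is the square of an affine function, or the squared distance to a non-empty closed convex set. Such functions are convex and differentiable.

\medskip
\noindent\emph{Construction I: hyperplanes.} Suppose that $n\ge t+dr$. Take $\lfloor t/r\rfloor+d$ hyperplanes in $\R^d$ such that any $d$ meet in exactly one point and no $d+1$ have a common point. Use $r$ copies of the squared distance to each hyperplane. Let $Y$ be the set of points that lie on $d$ hyperplanes. Let $S_y$ index the $w=dr$ functions that vanish at $y$. A point $z\ne y$ lies off one of the $d$ hyperplanes through $y$, so $r$ of these functions are positive at $z$. Also $N-w=r\lfloor t/r\rfloor\le t$. Therefore
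\begin{equation}\label{eq:hyper}
1/p\ge\binom{\lfloor t/r\rfloor+d}{d}.
\end{equation}
For $d=1$ the condition $n\ge t+r=k+1$ always holds, and the right side is $\lfloor(k+1)/r\rfloor$. So~\eqref{eq:hyper} gives the first two lower bounds in (d). If $k<2t$ then $r\le t$, and~\eqref{eq:hyper} gives the lower bound $d+1$ in (e). Carrying out the construction in dimension $d_0=1$ gives $p\le1/2$ in (a).

\medskip
\noindent\emph{Construction II: a section of a grid.} We prove the lower bound in (c). It is trivial unless $\rho>3500$, which we now assume. Put
\[
\lambda=\lceil100r/d\rceil,\qquad w=2d\lambda,\qquad m=\lfloor t/w\rfloor+1 .
\]
Then $w\le2(100r+d-1)\le200(k-t+d)$, while $t=(\rho-1)(k-t+d)$. It follows that $w\le t$ and $m\ge(\rho-1)/200$.

Take $H$ from Lemma~\ref{lem:matrix}, and let $\sigma_1,\dots,\sigma_d\ge1$ be its row sums. On the grid $\{0,\dots,m-1\}^{2d}$, the map $x\mapsto Hx$ takes at most
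\[
\prod_{i=1}^d\bigl(1+(m-1)\sigma_i\bigr)\le m^d\prod_{i=1}^d\sigma_i\le(17m)^d
\]
values, by the inequality of arithmetic and geometric means. So some affine space $E=\{x:Hx=b\}$ contains a set $Y$ of at least $(m/17)^d$ grid points. This space has dimension $d$, and we identify it with $\R^d$.

For each $j\in[2d]$ and $a\in\{0,\dots,m-1\}$, use $\lambda$ copies of the function $(x_j-a)^2$ on $E$. Thus $N=wm\le t+w\le2t<n$. Let $S_y$ index the $w$ functions with $a=y_j$. If $z\in E$ and $z\ne y$, then $H(z-y)=0$, so $z$ and $y$ differ in more than $d/100$ coordinates. Hence at least $\lambda d/100\ge r$ functions indexed by $S_y$ are positive at $z$. We conclude that
\[
1/p\ge(m/17)^d\ge\bigl((\rho-1)/3400\bigr)^d\ge(\rho/3500)^d .
\]

\medskip
\noindent\emph{Construction III: a code.} Let $k<N\le\min\{n,d+1\}$. We show that
\begin{equation}\label{eq:code}
1/p\ge A(N,2r,t).
\end{equation}
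The case $N=n$ is the last lower bound in (d). Let $\mathcal V$ be a family of $t$-subsets of $[N]$ that attains $A(N,2r,t)$. The indicator vectors $y_V$, for $V\in\mathcal V$, lie in the hyperplane $\sum_ix_i=t$ of $\R^N$, which we identify with $\R^{N-1}$. Let $K_i=\conv\{y_V:i\notin V\}$. Put $h_i=\dist(\cdot,K_i)^2$, or $h_i\equiv0$ if $K_i$ is empty. For $y=y_V$ let $S_y=[N]\setminus V$, so that $w=N-t\ge r$. The first condition of Lemma~\ref{lem:lower} is clear.

For the second, suppose that $W=\{i\in S_y:h_i(z)>0\}$ has fewer than $r$ elements. Then $S_y\setminus W$ is non-empty. For each $i$ in this set, $z\in K_i$ and hence $z_i=0$. In particular, $z$ is a convex combination of the points $y_U$, $U\in\mathcal V$. Every $U$ with a positive coefficient satisfies $U\setminus V\subseteq W$, which forces $U=V$. Thus $z=y$, as required.

\medskip
\noindent\emph{Construction IV: two crossing simplices.} We prove the last claim of (e). Put $a=d/2+1$, so that $\gamma=a(a-1)$ and $t\ge2a$. Put $\lambda=\lceil r/\gamma\rceil$ and $\nu=t-a\lambda$. The hypothesis gives $1\le\lambda\le t-r$. We also have $\nu\ge0$. Indeed, if $a=2$ then $a\lambda\le r+1\le t$, and if $a\ge3$ then $a\lambda\le r/(a-1)+a\le t$.

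Write $\R^d=\R^{a-1}\times\R^{a-1}$. In each factor take the $a$ vertices of a full-dimensional simplex with centroid $0$. Call these points $y_1,\dots,y_a$ and $y'_1,\dots,y'_a$, and let $Y$ consist of all $d+2$ of them. We say that the function $\dist(\cdot,\conv(Y\setminus Z))^2$ \emph{omits} the points of $Z$. Use $\nu$ copies of it for each singleton $Z$, and $\lambda$ copies for each pair $Z=\{y_i,y'_j\}$. Each point is omitted by exactly $t$ functions, and any two points are both omitted by at most $\lambda$ functions. In particular $N\le(d+2)t\le n$. Let $S_y$ index the $w=N-t$ functions that do not omit $y$. They vanish at $y$, and $\gamma\lambda\ge r$ of them belong to pairs.

Let $z\ne y$. If $z\notin\conv Y$, then every function is positive at $z$. Otherwise, write $z=\sum_i\alpha_iy_i+\sum_j\beta_jy'_j$ as a convex combination. Up to scaling, the only affine dependence among the points is $\sum_iy_i-\sum_jy'_j=0$. So we may assume $\min_i\alpha_i=0$. The convex combinations that represent $z$ are then exactly those with coefficients $\alpha_i+\theta$ and $\beta_j-\theta$, where $0\le\theta\le\min_j\beta_j$.
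\begin{itemize}
\item If $\min_j\beta_j>0$, every representation uses all the $y_i$ or all the $y'_j$. Hence all functions that belong to pairs are positive at $z$.
\item If $\min_j\beta_j=0$, the representation is unique, and it uses some point $\tilde y\ne y$. All functions that omit $\tilde y$ are positive at $z$. At least $t-\lambda\ge r$ of them are indexed by $S_y$.
\end{itemize}
In every case the second condition of Lemma~\ref{lem:lower} holds. Therefore $1/p\ge d+2$.
\end{proof}

The second bound in (b) also has the right order. Put $s=2t-k\ge0$. A $t$-subset of $[N]$ meets at most $\binom ts\binom{N-s}{t-s}$ such subsets in $s$ or more elements. A greedy choice therefore gives $A(N,2r,t)\ge\binom Ns/\binom ts^2$. By~\eqref{eq:code}, for fixed $t$ and $k$ we have $L=\Theta(d^{\,2t-k})$ as $d\to\infty$ with $n>d$.

\subsection{A list resilient algorithm}\label{sub:algo}

Given closed convex sets $X_1,\dots,X_n\subseteq\R^d$, write
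\[
M(x)=\{i:x\in X_i\},\qquad X_R=\bigcap_{i\in R}X_i,\qquad X_\emptyset=\R^d .
\]
Call $R\subseteq[n]$ \emph{feasible} if $X_R\neq\emptyset$. In that case, let $x_R$ be the unique point of $X_R$ of least Euclidean norm.

\medskip
\noindent{\bf List Resilient Algorithm:}
\begin{itemize}
\item\emph{Step 1}: Obtain a function $h_i$ from each agent $i$, and set $X_i=\argmin h_i$. If agent $i$ does not supply a convex function that has a minimum, set $X_i=\R^d$.
\item\emph{Step 2}: Compute the set $Q=\{x_B: B\text{ is feasible and }|B|\le d\}$.
\item\emph{Step 3}: Call $x\in Q$ \emph{stable} if $|M(x)|\ge n-t$, and $|M(x)\setminus M(z)|\ge r$ for every $z\in Q$ with $\|z\|<\|x\|$. {\bf Output} all stable points.
\end{itemize}
Step 2 solves at most $(n+1)^d$ convex programs, each involving at most $d$ agents. For fixed $d$, Step 3 needs only polynomially many membership tests and comparisons.

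The analysis rests on two lemmas, which hold for any closed convex sets $X_i$. For $B\subseteq M$, the \emph{interval} $[B,M]$ is the family of sets $R$ with $B\subseteq R\subseteq M$.

\begin{lemma}\label{lem:partition}
The subsets of $[n]$ can be partitioned into intervals $[B,M]$, each of one of two types:
\begin{enumerate}
\item every $R\in[B,M]$ is feasible with $x_R=x_B$, and $|B|\le d$;
\item every $R\in[B,M]$ is infeasible, and $|B|\le d+1$.
\end{enumerate}
In particular, $x_R\in Q$ for every feasible $R$.
\end{lemma}

The proof is in Appendix~\ref{app:partition}. The next lemma is the central step. It distributes a bounded total weight over $Q$, in such a way that every large feasible set of agents receives a fixed share.

\begin{lemma}\label{lem:weight}
For any integers $k\ge t\ge0$, there is a function $\mu:Q\to[0,\infty)$ of total weight at most $\binom{k+d}{d}$ with the following property. For every feasible $S$ with $|S|\ge n-t$, the set
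\[
Q_S=\{x_R:R\subseteq S,\ |S\setminus R|\le k-t\}
\]
has weight at least $\binom{k-t+d}{d}$.
\end{lemma}

\begin{proof}
Fix a partition as in Lemma~\ref{lem:partition}. For $0\le b\le d+1$ and an integer $j$, let $a_b(j)$ be the coefficient of $q^j$ in the power series $(1-q)^{-(d+1-b)}$. These numbers are non-negative, and are zero for $j<0$. If $b\le d$ then $a_b(j)=\binom{j+d-b}{d-b}$ for $j\ge0$, so $a_b$ is non-decreasing.

Let $S$ be any subset of $[n]$. The intervals $[B,M]$ with $B\subseteq S$ induce a partition of the subsets of $S$ into the intervals $[B,M\cap S]$. Form a random subset of $S$ by deleting each element independently with probability $q\in(0,1)$. It lies in exactly one of these intervals, so
\[
\sum_{[B,M]:\,B\subseteq S}(1-q)^{|B|}\,q^{|S\setminus M|}=1 .
\]
Divide by $(1-q)^{d+1}$ and compare the coefficients of $q^j$. For all $j\ge0$, this gives
\begin{equation}\label{eq:identity}
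\sum_{[B,M]:\,B\subseteq S}a_{|B|}\bigl(j-|S\setminus M|\bigr)=\binom{j+d}{d}.
\end{equation}

Give the interval $[B,M]$ the weight $a_{|B|}(k-n+|M|)$. Let $\mu(x)$ be the total weight of the intervals of the first type with $x_B=x$. By~\eqref{eq:identity} with $S=[n]$ and $j=k$, the total weight of $\mu$ is at most $\binom{k+d}{d}$.

Now let $S$ be feasible with $|S|\ge n-t$, and use~\eqref{eq:identity} with $j=k-t$. Consider an interval that contributes a non-zero term. Since $B\subseteq S$, the set $B$ is feasible, so the interval is of the first type and $|B|\le d$. Since the term is non-zero, $|S\setminus M|\le k-t$. Hence $x_B=x_{M\cap S}\in Q_S$. Finally, $n-|M|\le t+|S\setminus M|$, and so
\[
a_{|B|}(k-n+|M|)\ \ge\ a_{|B|}\bigl(k-t-|S\setminus M|\bigr).
\]
Summing over these intervals shows that $Q_S$ has weight at least $\binom{k-t+d}{d}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(a), (b) and (e)]
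{\bf Part I: the list contains a minimum.} Let $S$ be the set of non-faulty agents. By Lemma~\ref{lem:red}, the set~\eqref{eq:goal} equals $X_S=X^*$. The point $x_S$ belongs to $Q$, and $M(x_S)\supseteq S$. A point $z$ of smaller norm lies outside $X^*$, so it fails to minimize at least $k+1$ true costs. At least $k+1-t=r$ of these belong to non-faulty agents, and those agents lie in $M(x_S)\setminus M(z)$. Thus $x_S$ is stable.

\medskip
\noindent{\bf Part II: a property of stable points.} We claim that
\begin{equation}\label{eq:stable}
|M(x)\setminus M(z)|\ge r\quad\text{whenever $x$ is stable, $z\in\R^d\setminus\{x\}$ and $\|z\|\le\|x\|$.}
\end{equation}
Let $R=M(x)\cap M(z)$. The set $X_R$ contains the midpoint of $x$ and $z$, so $\|x_R\|<\|x\|$. Also $x_R\in Q$ and $M(x_R)\supseteq R$. Therefore
$|M(x)\setminus M(z)|=|M(x)\setminus R|\ge|M(x)\setminus M(x_R)|\ge r$.

Write $V_x=[n]\setminus M(x)$. For stable $x$ we have $|V_x|\le t$. By~\eqref{eq:stable}, distinct stable points $x,z$ satisfy
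\begin{equation}\label{eq:overlap}
|V_x\cap V_z|\le t-r=2t-k-1 .
\end{equation}
If $k\ge2t$ the right side is negative, so there is only one stable point. This proves the upper bound in (a).

\medskip
\noindent{\bf Part III: the bounds in (b).} Let $x$ be stable, and apply Lemma~\ref{lem:weight} with $S=M(x)$. If $R\subseteq S$ and $|S\setminus R|\le k-t$, then $\|x_R\|\le\|x\|$ and $|M(x)\setminus M(x_R)|<r$. So $x_R=x$ by~\eqref{eq:stable}. Thus $Q_S=\{x\}$ and $\mu(x)\ge\binom{k-t+d}{d}$. As the total weight is at most $\binom{k+d}{d}$, we obtain~\eqref{eq:main}.

Next let $k\le 2t$. For $J\subseteq[n]$, let $g(J)$ be the number of stable points $x$ with $J\subseteq V_x$. By~\eqref{eq:overlap}, $g(J)\le1$ if $|J|=2t-k$. If $g(J)\ge1$, choose a point $y$ of largest norm among those counted, and write $y=x_B$ with $|B|\le d$. Then $B\subseteq M(y)$, so $B\cap J=\emptyset$. Every other counted point $x$ lies outside $X_B$, so $V_x$ meets $B$. Hence $g(J)\le1+\sum_{i\in B}g(J\cup\{i\})$. Downward induction on $|J|$ gives $g(\emptyset)\le\sum_{j=0}^{2t-k}d^{\,j}$.

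\medskip
\noindent{\bf Part IV: the bound in (e).} Radon's theorem says that any $d+2$ points in $\R^d$ can be split into two sets whose convex hulls intersect. Suppose that there are $d+2$ stable points. Split them into $P$ and $P'$ with a common point $z\in\conv P\cap\conv P'$. Let $y$ have the largest norm among them, say $y\in P$. Then $\|z\|\le\|y\|$. Also $z\ne y$, because $z\in\conv P'$ and $y$ is an extreme point of the ball of radius $\|y\|$ about the origin.

By~\eqref{eq:stable}, at least $r$ agents $i$ have $y\in X_i$ and $z\notin X_i$. By convexity, each such $X_i$ misses a point of $P\setminus\{y\}$ and a point of $P'$. Now~\eqref{eq:overlap} gives
\[
r\le(|P|-1)\,|P'|\,(t-r)\le\gamma(t-r).
\]
So there are at most $d+1$ stable points when $r>\gamma(t-r)$.
\end{proof}

\subsection{Prior work on the counting arguments}\label{sub:prior}

{\bf Counting in convex geometry:} Clarkson~\cite{Clarkson} bounded the number of local minima of a hyperplane arrangement that violate few constraints. G\"artner and Welzl~\cite{GW} derived related counts from sampling identities. Interval partitions are a known feature of non-degenerate LP-type problems; see Matou\v sek and \v Skovro\v n~\cite{MS}. The upper bound theorems for families of convex sets~\cite{Kalai,AK} are also closely related. Lemma~\ref{lem:partition} and identity~\eqref{eq:identity} follow this line of work, and we do not regard the geometric count $\binom{t+d}{d}$ for $k=t$ as new. The additional step in Lemma~\ref{lem:weight} is to compare the identity for all agents with the identity for a feasible subset. This turns redundancy into the denominator of~\eqref{eq:main}.

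\medskip
\noindent{\bf Counting in coding theory:} The connection between list sizes and constant-weight codes is classical. Johnson's packing bound~\cite{Johnson} gives $A(n,2r,t)\le\binom{n}{n-k}/\binom{n-t}{n-k}$. This is the right side of~\eqref{eq:main} with $n-k$ in place of $d$. So convexity allows the dimension to replace the number $n-k$ of agents in the definition of redundancy. Lemma~\ref{lem:matrix} uses the unique-neighbor argument for expander codes~\cite{SS}. Lemma~\ref{lem:lower} extends the argument by indistinguishable executions in~\cite{GV} to many executions.

\section{The Case of Non-Convex Cost Functions}\label{sec:nonconvex}

Gupta and Vaidya~\cite{GV} observe that $2t$-redundancy suffices for $t$-resilience without convexity. Below $2t$, convexity matters. Let $L^{\rm all}$ and $p^{\rm all}$ be defined as $L$ and $p$, but for arbitrary $k$-redundant costs.

\begin{theorem}\label{thm:nonconvex}
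For every $d\ge1$ and $1\le t\le k<n$, we have $L^{\rm all}=1/p^{\rm all}=A(n,2r,t)$.
\end{theorem}

\begin{proof}
{\bf Upper bound:} Let $X_i$ be the set of minima of the function reported by agent $i$, and let $X_R=\bigcap_{i\in R}X_i$. Call a set $T$ of $n-t$ agents \emph{consistent} if $X_R=X_T\ne\emptyset$ for all $R\subseteq T$ with $|R|=n-k$. The server chooses a maximal family of consistent sets whose pairwise intersections have fewer than $n-k$ elements. It outputs one point of $X_T$ for each $T$ in the family.

Distinct members satisfy $|T\setminus T'|\ge r$. Taking complements shows that the family has at most $A(n,2r,t)$ members. Any set $T_0$ of $n-t$ non-faulty agents is consistent, by Lemma~\ref{lem:red}. By maximality, some member $T$ shares a set $R$ of $n-k$ agents with $T_0$. Then $X_T=X_R=X^*$, so the list contains a point of~\eqref{eq:goal}.

\medskip
\noindent{\bf Lower bound:} Let $\mathcal V$ attain $A(n,2r,t)$, and choose distinct real numbers $y_V$ for $V\in\mathcal V$. Put
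\[
h_i(x)=\prod_{V\in\mathcal V:\ i\notin V}(x-y_V)^2,\qquad S_{y_V}=[n]\setminus V .
\]
The functions indexed by $S_{y_V}$ vanish at $y_V$. At $y_U\ne y_V$, those with $i\in U\setminus V$ are positive, and there are at least $r$ of these. At any other point all $n-t\ge r$ of them are positive. Lemma~\ref{lem:lower} applies with $d_0=1$, $N=n$ and $w=n-t$.
\end{proof}

If $k<2t$, disjoint $t$-sets show that $A(n,2r,t)\ge\lfloor n/t\rfloor$. So no bound independent of $n$ holds without convexity, even for polynomials in one variable.

\section{The Case of Inexact Redundancy}\label{sec:noisy}

With noisy data, the non-faulty agents may have no common minimum. Lemma~\ref{lem:weight} still applies, since it makes no use of redundancy. For $\eta\ge0$, call $x$ \emph{$\eta$-optimal} for agent $i$ if $f_i(x)\le\inf f_i+\eta$.

\begin{theorem}\label{thm:noisy}
Let $\eta\ge0$, let $u\ge0$ be an integer, and let at most $t<n$ agents be faulty. Suppose that the true costs are convex and that some point is $\eta$-optimal for all non-faulty agents. There is a randomized algorithm whose output is $\eta$-optimal for all but at most $u$ non-faulty agents with probability at least $\binom{u+d}{d}/\binom{t+u+d}{d}$.
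\end{theorem}

\begin{proof}
Each agent reports its set $X_i$ of $\eta$-optimal points. A report that is not a closed convex set is replaced by $\R^d$. The server takes $\mu$ from Lemma~\ref{lem:weight} with $k=t+u$, and outputs $x\in Q$ with probability proportional to $\mu(x)$. The set $S$ of non-faulty agents is feasible. So the output lies in $Q_S$ with at least the stated probability. Every point of $Q_S$ belongs to $X_i$ for all but at most $u$ agents $i\in S$.
\end{proof}

For example, suppose in addition that every point that is $\eta$-optimal for $n-k$ non-faulty agents lies within distance $\epsilon$ of the set~\eqref{eq:goal}. With $u=k-t$, the output has error at most $\epsilon$ with probability at least the reciprocal of the bound~\eqref{eq:main}. This hypothesis differs from the approximate redundancy of~\cite{LGV}, which is stated for minima of sums.

\section{Summary of the Results}\label{sec:sum}

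\begin{itemize}
\item{\bf For convex costs:} The $2t$-redundancy threshold is one end of a trade-off between redundancy and list size, or success probability. The list size never needs to exceed $\binom{k+d}{d}/\binom{k-t+d}{d}$. For $n>2t$ its optimal value is $\bigl(\Theta(\frac{k+d}{k-t+d})\bigr)^d$. We found the exact value in the cases of Theorem~\ref{thm:main}(d), and the sharp threshold for lists of size $d+1$ in even dimension when $t\ge d+2$ and $n\ge(d+2)t$. We have not determined the exact value for all parameters.
\item{\bf For non-convex costs:} The optimal list size is exactly $A(n,2r,t)$ in every dimension.
\item{\bf For inexact redundancy:} The success probability given by~\eqref{eq:main} is retained for approximate minima.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

\begin{proof}
For each of $2d$ columns, throw $8$ balls into $d$ rows, independently and uniformly. Let the entries of $H_0$ count the balls, so that they sum to $16d$. Call a set of $j$ columns \emph{bad} if $1\le j\le d/100$ and its $8j$ balls occupy at most $4j$ rows. Using $\binom ab\le(ea/b)^b$, the probability that a bad set exists is at most
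\[
\sum_{1\le j\le d/100}\binom{2d}{j}\binom{d}{4j}\Bigl(\frac{4j}{d}\Bigr)^{8j}
\le\sum_{1\le j\le d/100}\Bigl(512\,e^5\,\frac{j^3}{d^3}\Bigr)^{j}
\le\sum_{j\ge1}10^{-j}<1 .
\]
Fix an outcome with no bad set. Suppose that the support of $v$ has size $j$, where $1\le j\le d/100$. The $8j$ balls of these columns occupy more than $4j$ rows, so some row receives exactly one of them. The corresponding entry of $H_0v$ is non-zero.

To obtain $H$, keep a maximal linearly independent set of rows of $H_0$. Then append standard unit vectors until there are $d$ independent rows. We have $\ker H\subseteq\ker H_0$, and the entries of $H$ sum to at most $17d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

We use Helly's theorem: if finitely many convex subsets of $\R^m$ have no common point, then some $m+1$ or fewer of them have no common point. We first prove a statement about arbitrary convex sets. The intersection of the empty family is the whole space.

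\begin{lemma}\label{lem:empty}
Let $m\ge0$, and let $C_i$, $i\in I$, be finitely many convex subsets of $\R^m$, possibly empty. The family
\[
\mathcal N=\Bigl\{R\subseteq I:\bigcap_{i\in R}C_i=\emptyset\Bigr\}
\]
is a disjoint union of intervals $[B,M]$ with $|B|\le m+1$.
\end{lemma}

\begin{proof}
{\bf Part I: an auxiliary problem.} For each $R\notin\mathcal N$ choose a point $y_R\in\bigcap_{i\in R}C_i$. Let $K_i=\conv\{y_R:R\notin\mathcal N,\ i\in R\}$. These sets are compact and $K_i\subseteq C_i$. Moreover, $\bigcap_{i\in R}K_i=\emptyset$ exactly when $R\in\mathcal N$. Let $D$ be a closed ball that contains all the points $y_R$.

Put $g_i=\dist(\cdot,K_i)$, or $g_i\equiv1$ if $K_i$ is empty. By compactness, $\min_D\max_{i\in R}g_i>0$ for each $R\in\mathcal N$. Scale the $g_i$ so that all these minima are at least $3$. Let $\omega$ be a positive multiple of $\|x\|^2$ with $\omega\le1$ on $D$. For $c\in\R^I$ and $R\ne\emptyset$, define
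\[
\varphi_R(c)=\min_{x\in D}\ \max_{i\in R}\ \bigl(g_i(x)+\omega(x)+c_i\bigr),
\]
and put $\varphi_\emptyset=-\infty$. By strict convexity, the minimum is attained at a unique point $\xi_R$.

Fix $c\in(0,1)^I$. Then $\varphi_R\ge3$ for $R\in\mathcal N$, and $\varphi_R\le2$ otherwise. Divide the non-empty subsets of $I$ into classes according to the pair $(\xi_R,\varphi_R)$. Then $\mathcal N$ is a union of classes. It suffices to choose $c$ so that each class is an interval $[B,M]$ with $|B|\le m+1$.

\medskip
\noindent{\bf Part II: the shape of a class.} Consider the class of the pair $(\xi,\varphi)$, and let
\[
M=\{i:g_i(\xi)+\omega(\xi)+c_i\le\varphi\}.
\]
Every member of the class is contained in $M$. Every $R\subseteq M$ has $\varphi_R\le\varphi$, and equality forces $\xi_R=\xi$. So the class is $\{R\subseteq M:\varphi_R=\varphi\}$. As $\varphi_R$ is non-decreasing in $R$, the class is closed under taking supersets within $M$.

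A non-empty set $R\subseteq M$ belongs to the class exactly when the convex sets
\[
\{x\in D:g_i(x)+\omega(x)+c_i<\varphi\},\qquad i\in R,
\]
have no common point. By Helly's theorem, each inclusion-minimal member of the class has at most $m+1$ elements.

\medskip
\noindent{\bf Part III: the choice of $c$.} If a class has distinct minimal members $B$ and $B'$, then for some $i\in B\setminus B'$,
\begin{equation}\label{eq:degenerate}
\varphi_{B\setminus\{i\}}(c)<\varphi_B(c)=\varphi_{B'}(c).
\end{equation}
Fix $B$, $B'$, $i$ and all coordinates of $c$ other than $c_i$. The first and last terms of~\eqref{eq:degenerate} do not depend on $c_i$. The middle term is a non-decreasing function of $c_i\in\R$. It is convex, being a partial minimum of a jointly convex function. As $g_i+\omega$ is bounded on $D$, its infimum over $c_i$ is $\varphi_{B\setminus\{i\}}$.

A convex non-decreasing function takes each value above its infimum at most once. So~\eqref{eq:degenerate} holds for at most one value of $c_i$. By Fubini's theorem, the Borel set of vectors $c$ that satisfy~\eqref{eq:degenerate} has measure zero. There are finitely many triples $(B,B',i)$, so some $c\in(0,1)^I$ avoids all these sets. For this $c$, every class has a unique minimal member $B$, and therefore equals $[B,M]$.
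\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Lemma~\ref{lem:empty}, applied to $X_1,\dots,X_n$ with $m=d$, partitions the infeasible sets into intervals of the second type. For each point $x$, it remains to partition the family
\[
\mathcal F_x=\{R\text{ feasible}:x_R=x\}
\]
into intervals with $|B|\le d$. Every member of $\mathcal F_x$ is a subset of $M(x)$. For $x=0$, the family is the single interval $[\emptyset,M(0)]$.

Let $x\ne0$. For $i\in M(x)$, define
\[
C_i=\{v:\langle v,x\rangle=-1,\text{ and } x+\delta v\in X_i\text{ for all sufficiently small }\delta>0\}.
\]
These are convex subsets of the affine space $\{v:\langle v,x\rangle=-1\}$, which has dimension $d-1$. We take intersections within this space.

Let $R\subseteq M(x)$. If $v\in\bigcap_{i\in R}C_i$, then for small $\delta>0$ the point $x+\delta v$ lies in $X_R$ and has smaller norm than $x$. Conversely, suppose that $z\in X_R$ and $\|z\|<\|x\|$. Then $\langle z-x,x\rangle<0$, and by convexity a positive multiple of $z-x$ lies in $\bigcap_{i\in R}C_i$. Hence
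\[
\mathcal F_x=\Bigl\{R\subseteq M(x):\bigcap_{i\in R}C_i=\emptyset\Bigr\}.
\]
Lemma~\ref{lem:empty}, with $I=M(x)$ and $m=d-1$, gives the required partition.
\end{proof}

\end{document}
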